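# Asymptotic Universal Optimality of the Golden Lattice for Placement in the Manhattan Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**—A driver in a Manhattan grid can pass a Roadside Access Point (RAP) on a shortest route exactly when the RAP lies in the axis-parallel box spanned by the trip. This paper determines how $k$ RAPs should be placed in a square city as $k$ grows. Consider the probability that a box of area $a/k$ contains no RAP, averaged uniformly over positions and logarithmically over shapes. We prove that the golden lattice minimizes it among all $k$-point sets, for all $a$ simultaneously, up to an additive $O(1/\ln k)$. Consequently, for independent uniform trip endpoints, the least fraction of missed trips is $(C_\varphi\ln k+O(1))/k$, where $\varphi$ is the golden ratio and $C_\varphi=2\varphi^2/(5\ln\varphi)=2.176\ldots$. We also find the coefficient of $(\ln k)/k$ for every continuous traffic density under a threshold detour model. Finally, we prove rigidity: every asymptotically optimal placement for uniform traffic is locally close to a golden lattice at almost all positions and aspect ratios.

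**Index Terms**—Placement problem, flow capturing, Manhattan grid, empty rectangles, golden lattice, universal optimality.

## 1 Introduction

In roadside advertising, a shopkeeper installs $k$ RAPs that send advertisements to passing vehicles. Zheng and Wu [1] posed the problem of placing them to attract the most drivers, and paid special attention to the Manhattan grid. A trip there has many shortest routes, and they assume that the driver takes one through a RAP whenever possible. Under a uniformity assumption on the traffic, they give the approximation ratio $1-\frac1{3e}-\frac4{3k}$. Two basic questions remain: what does the best placement look like, and how much traffic must it lose?

The shortest routes of a trip fill an axis-parallel box, so the RAPs must hit boxes of all shapes at once. These demands conflict. Suppose that trip endpoints are independent and uniform. A $\sqrt k\times\sqrt k$ array serves square boxes well, but thin boxes slip between its rows, and it misses a fraction of order $k^{-1/2}$. Random RAPs treat all shapes alike and miss about $4(\ln k)/k$. Any single shape can be served perfectly by a tiling, but about $\ln k$ scales of shapes compete for the same points. We resolve this conflict to leading order.

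This paper makes four contributions.

- **Universal optimality.** One explicit placement minimizes the shape-averaged probability of an empty box for every area, up to $O(1/\ln k)$ (Theorems 4 and 5). The competing point sets are arbitrary.
- **Uniform traffic.** For independent uniform endpoints, the least missed fraction is $(C_\varphi\ln k+O(1))/k$. This also holds on an $n\times n$ street grid with $n\ge k$ (Theorem 6).
- **General traffic.** For a continuous traffic density, finitely many shops and a detour threshold, we determine the least lost fraction up to $o((\ln k)/k)$ (Theorem 7).
- **Rigidity.** Asymptotic optimality for uniform traffic, or for one area $a/k$ with $1/\sqrt5<a<\varphi^3/\sqrt5$, forces a local golden lattice structure (Theorem 8).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 proves the lower bound. Section 5 gives the matching placements, and Section 6 proves rigidity. Section 7 compares numerical values, and Section 8 concludes.

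## 2 Related Work

Facility placement on traffic flows goes back to Hodgson [2] and to Berman, Larson and Fouska [3]. It is a maximum coverage problem, so the greedy algorithm achieves $1-1/e$. The detour rule and the flexible Manhattan routes used here come from [1].

The golden lattice is known from two extremal problems on boxes. The first is packing, where any two points must span a box of large area. Von Wolff showed that irregular packings do not beat the best lattice (see the account in [4]). Boshernitzan and Delecroix [5] studied the same problem, identified golden extremizers, and applied it to recurrence.

The second problem is dispersion, the area of the largest empty box. Bukh and Chao [6] proved an asymptotic lower bound of $1.504/k$. Kritzinger and Wiart [7] achieved $\varphi^3/(\sqrt5k)$ asymptotically, and Lachmann and Wiart [8] proved this optimal among lattices. The maximal empty boxes of the golden lattice are described in [8], [9]. Breneis and Hinrichs [10] treated the torus. Packing and dispersion concern only the two ends of the range of areas, whereas traffic is an average over the whole range.

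Chaudhary and Khandelwal [11] obtained a sharp golden constant for the spacings of multiples modulo $p$, which is a lattice problem. Nagel [12] studied the optimality of Fibonacci lattices among all point sets for pair energies on the torus. Our functional is different, and we make no claim about those energies.

The term universal optimality is borrowed from Cohn and Kumar [13]. Combining a local inequality with a global count follows the pattern of Fejes Tóth's moment theorem [14]. The count in Theorem 1 was suggested by Guéritaud's description of veering triangulations through maximal empty rectangles [15]. The passage to general densities follows Zador's method [16]. The proofs below use no result from these works.

## 3 Model and Formulation

### 3.1 City and Driver Attraction Model

The city is $Q=[0,1]^2$ with the $\ell_1$ distance, the limit of a fine street grid. A *placement* is a set $S\subset Q$ of at most $k$ RAPs, where $k\ge2$. The shortest routes from $s$ to $s'$ fill the axis-parallel rectangle $\mathrm{box}(s,s')$ with opposite corners $s$ and $s'$. The trip is *missed* if this box contains no RAP.

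For a RAP $z\in\mathrm{box}(s,s')$ and a shop $c$, the detour is
$$\|z-c\|_1+\|c-s'\|_1-\|z-s'\|_1=2\,\mathrm{dist}(c,\mathrm{box}(z,s')).\tag{1}$$
The driver is *attracted* if some such detour is at most a threshold $D>0$. A trip is *lost* if some placement would attract its driver but $S$ does not. For $D\ge4$, lost and missed mean the same.

### 3.2 Problem Formulation

Let $V_S(w,h)$ be the area of the set of $(x,y)$ such that $(x,x+w)\times(y,y+h)$ lies in $Q$ and contains no RAP. For independent uniform endpoints, the missed fraction is
$$U(S)=4\int_0^1\!\!\int_0^1V_S(w,h)\,dw\,dh .$$
We study the finer quantity
$$\Psi_S(a)=\int_{1/k}^1V_S\Big(\frac a{kh},h\Big)\frac{dh}h,\qquad a>0 .$$
Thus $\Psi_S(a)/\ln k$ is the probability that a box of area $a/k$, with uniform corner and log-uniform height, is an empty box in $Q$. Our goal is to minimize it for all $a$ at once.

### 3.3 Notations

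Write $x^+=\max\{x,0\}$. A *trapezoid* is a function
$$\tau(g)=\min\{g-p,\;r-g,\;m\}^+$$
with parameters $0<p<r$ and $0\le m\le(r-p)/2$. It is a *tent* if $m=(r-p)/2$. Put
$$Y(\tau)=\ln\frac rp,\qquad\langle\tau,K\rangle=\int_0^\infty\tau(g)K(g)\frac{dg}{g^2}.$$
The *dilate* of $\tau$ by $\kappa>0$ is the trapezoid $\kappa\tau(g/\kappa)$. It has the same $Y$, and its pairing with $K$ is $\int\tau(h)K(\kappa h)h^{-2}dh$.

For $0<\eta<1$, let $\tau_{q,\eta}$ be the tent on $[q(1-\eta),q(1+\eta)]$. Integration gives $\langle\tau_{q,\eta},1\rangle=X$ and $\langle\tau_{q,\eta},g\rangle=qJ$, where
$$X=-\ln(1-\eta^2),\qquad J=(1+\eta)\ln(1+\eta)+(1-\eta)\ln(1-\eta).$$
Here $Y=\ln\frac{1+\eta}{1-\eta}$. The ratio of the concave function $\ln(1+\eta)$ to the convex function $-\ln(1-\eta)$ falls from $1$ to $0$ with nonzero derivative. Hence $\zeta=Y/X$ is a smooth reparametrization of $\eta$ with range $(1,\infty)$.

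Let $\varphi=(1+\sqrt5)/2$, $a_0=1/\sqrt5$ and $a_1=\varphi^3/\sqrt5$. The *golden tent* $\tau_\varphi$ is the tent on $[a_0,a_1]$. It has $\eta=1/\varphi$, $X=qJ=\ln\varphi$ and $\zeta=3$. Therefore
$$\nu(dg)=\frac{\tau_\varphi(g)\,dg}{g^2\ln\varphi}$$
is a probability measure of mean $1$. Define
$$\psi(a)=\int(g-a)^+\,\nu(dg).$$
Then $\psi(a)=1-a$ for $a\le a_0$, and $\psi(a)=0$ for $a\ge a_1$.

## 4 Problem Analysis

### 4.1 Links

In this subsection, $S$ consists of $k$ interior points of $Q$ with distinct $x$-coordinates and distinct $y$-coordinates.

**Definition 1.** A *link* $e$ is a pair of points of $S$ whose open box is empty. Let $W_e$ and $b_e$ be its width and height. Extend the box downward by $d_e^-$ and upward by $d_e^+$, until it meets a point of $S$ or one of the lines $y=-1$, $y=2$. The resulting open rectangle $R_e$ has height $H_e=b_e+d_e^-+d_e^+$.

Fix $0<h\le1$. The RAPs in the strip $\mathbb R\times(y,y+h)$ cut $[0,1]$ horizontally into *gaps*. Two consecutive RAPs form a link. Conversely, $e$ is a gap exactly when $(y,y+h)$ contains the heights of both its points and lies in the vertical range of $R_e$. The set of such $y$ has length
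$$\tau_e(h)=\min\{h-b_e,\;H_e-h,\;d_e^-,\;d_e^+\}^+ ,$$
which is a trapezoid in $h$.

**Theorem 1.** For each $h\in(0,1]$, at most $3k$ links satisfy $b_e<h<H_e$.

*Proof:* Each such link has $\tau_e(h)>0$, so it appears as a gap while the strip slides upward. Every RAP enters once and leaves once. An entry creates at most two consecutive pairs, and an exit creates at most one. ■

The number $3$ is the value of $\zeta$ at the golden tent. The next two theorems show that the golden tent is the best use of this budget.

### 4.2 A Concavity Theorem

Fix $0<\alpha<1$ and let $K_0(g)=\alpha g-(g-1)^+$. The function
$$q\mapsto\langle\tau_{q,\eta},K_0\rangle=\int\tau_{1,\eta}(x)K_0(qx)\,x^{-2}dx$$
is concave. Differentiation shows that its unique maximizer is $q=1/\xi$ and that its maximum is $N$, where
$$\int_\xi^\infty\tau_{1,\eta}(x)\frac{dx}x=\alpha J,\qquad N=\int_\xi^\infty\tau_{1,\eta}(x)\frac{dx}{x^2}.\tag{2}$$
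Define $F(\zeta)=N/X$. Then $0<F<1$, and $F$ is $C^1$ by the implicit function theorem.

**Theorem 2.** For every $\alpha\in(0,1)$, the function $F$ is strictly concave on $(1,\infty)$.

*Proof:* The equality $\xi=1$ means that $[\eta+(1-\eta)\ln(1-\eta)]/J=1-\alpha$. The left side is analytic, with limits $1/2$ and $0$ at the ends of $(0,1)$. So $\xi=1$ holds only at isolated $\eta$, and it suffices to prove $F''<0$ when $\xi\ne1$.

*Step 1: a common parametrization.* If $\xi<1$, put $\varepsilon=\eta$ and $\lambda=1-\alpha$. If $\xi>1$, put $\varepsilon=-\eta$ and $\lambda=\alpha$. In both cases, let
$$u=\ln(1+\varepsilon),\quad v=-\ln(1-\varepsilon),\quad\theta=\frac{1+\varepsilon}{1-\varepsilon},\quad j=\frac J{1-\varepsilon}=\theta u-v .$$
Then $X=v-u$, $Y=|u+v|$ and $j>0$. Write $\xi=(1-\varepsilon)e^t$, so that $t$ lies strictly between $0$ and $v$. Integrating from the endpoint $1-\varepsilon$ of the tent turns Eq. 2 into
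$$e^t-1-t=\lambda j,\qquad N=\begin{cases}X-\omega,&\varepsilon>0,\\ \omega,&\varepsilon<0,\end{cases}\qquad\omega=t-1+e^{-t}.$$

*Step 2: the second derivative.* Primes on $u,\theta,j,t,\omega,\zeta$ denote derivatives in $v$. We have
$$u'=\frac1\theta,\quad\theta'=\theta+1,\quad j'=(\theta+1)u=j+u+v,\quad\frac{j''}{j'}=1+\frac1{\theta u}.$$
The operator
$$\mathcal Lf=f''+\frac{j'}{\theta uj}\,(f-vf')$$
annihilates $u$ and $v$, and hence $X$ and $Y$. Let $\beta+\gamma\zeta$ be the tangent to $F$ at the point considered. The function $N-\beta X-\gamma Y=X\cdot(F-\beta-\gamma\zeta)$ vanishes there together with its derivative. Therefore $\mathcal LN=XF''(\zeta)\zeta'^2$, and we must show that $\mathcal LN<0$.

Let $B=B(t)=t/(e^t-1)$ and $\sigma=j/j'$. From $\lambda j=(1-B)(e^t-1)$ and $\omega e^t+\lambda j=t(e^t-1)$, we obtain
$$t'=\frac{1-B}\sigma,\qquad\omega'=\lambda j'e^{-t},$$
$$\frac{\omega''}{\omega'}=1+\frac1{\theta u}-\frac{1-B}\sigma,\qquad\frac\omega{\omega'}=\sigma\Big(\frac t{1-B}-1\Big).$$
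Substitution gives
$$\theta u\sigma\,\frac{\mathcal L\omega}{\omega'}=G_1G_2+t-v,$$
where
$$G_1=B+\sigma-1=B(t)-\frac{(1-\varepsilon)(u+v)}{2u},\qquad G_2=\theta u+\frac t{1-B(t)}.$$
Here $\theta u\sigma=\theta j/(\theta+1)>0$, and $\omega'$ has the sign of $\varepsilon$. In both cases, $\mathcal LN<0$ therefore follows from
$$G_1G_2>v-t.\tag{3}$$

*Step 3: proof of Eq. 3.* We use three elementary facts.

- The function $B(t)=\frac t2\coth\frac t2-\frac t2$ is convex and at least $1-t/2$. Also $B(t)<1$ for $t>0$, and $B(-t)=B(t)+t$. Hence $t/(1-B)\ge2$ for $t>0$, and $1<t/(1-B)\le2$ for $t<0$.
- Since $(1+\varepsilon)u\ge\varepsilon$, we have $\theta u\ge\varepsilon/(1-\varepsilon)$.
- Let $\chi(x)=1+\frac x2-\frac x{\ln(1+x)}=\int_0^1[1+sx-(1+x)^s]\,ds$. The integrand and its $x$-derivative vanish at $x=0$, and its second $x$-derivative is positive and decreasing. Hence $\chi(-\eta)\ge\chi(\eta)>0$. By definition,
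$$\frac\varepsilon u=1+\frac\varepsilon2-\chi(\varepsilon),\qquad\frac\varepsilon v=1-\frac\varepsilon2-\chi(-\varepsilon).\tag{4}$$

Suppose that $\varepsilon>0$, so $0<t<v$. The first two facts give $G_2\ge(2-\varepsilon)/(1-\varepsilon)$. Since $B(v)=(1-\varepsilon)v/\varepsilon$, Eq. 4 gives
$$B(v)-\frac{(1-\varepsilon)(u+v)}{2u}=\frac{(1-\varepsilon)v}{2\varepsilon}\Big(2-\frac\varepsilon u-\frac\varepsilon v\Big)>0 .$$
It also gives $v>2\varepsilon/(2-\varepsilon)$, so
$$-B'(v)=\frac{(1-\varepsilon)(v-\varepsilon)}{\varepsilon^2}>\frac{1-\varepsilon}{2-\varepsilon}.$$
By the convexity of $B$, we get $G_1>(v-t)(1-\varepsilon)/(2-\varepsilon)$. Eq. 3 follows.

Suppose that $\varepsilon=-\eta<0$, so $v<t<0$. Now $-1/2<\theta u<0$, and thus $0<G_2<2$. Eq. 4 gives
$$1-\frac v2-\frac{(1-\varepsilon)(u+v)}{2u}=\frac v{2\varepsilon}\big[(1+\eta)\chi(-\eta)-(1-\eta)\chi(\eta)\big]>0 .$$
With $B(t)\ge1-t/2$, this yields $G_1>(v-t)/2$. Since $v-t<0$, we have $G_1G_2>G_2(v-t)/2>v-t$. ■

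### 4.3 The Local Inequality

**Theorem 3.** For each $a\in(a_0,a_1)$, there are $\alpha\in(0,1)$, $\beta\in(-1,1)$ and $\gamma>0$ with the following properties, where $K(g)=\alpha g-(g-1)^+-\beta$.

1. $\alpha-a(\beta+3\gamma)=\psi(a)$.
2. Every trapezoid satisfies $\langle\tau,K\rangle\le\gamma Y(\tau)$. Equality holds only for $\tau^a$, the dilate of $\tau_\varphi$ by $1/a$.
3. If $\langle\tau_i,K\rangle/Y(\tau_i)\to\gamma$, then the parameters of $\tau_i$ converge to those of $\tau^a$.

*Proof:* Take $\alpha=\int_a^\infty g\,\nu(dg)$. By Eq. 2, $\tau^a$ is the maximizing tent for $\eta=1/\varphi$. Hence
$$F(3)=\int K_0(g/a)\,\nu(dg)=\frac{\alpha-\psi(a)}a .$$
Let $\beta+\gamma\zeta$ be the tangent to $F$ at $\zeta=3$. This gives property 1. Since $F$ is positive and strictly concave on $(1,\infty)$, we have $\gamma>0$ and $\beta+\gamma>0$. Together with $\beta+3\gamma<1$, these imply $|\beta|<1$.

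For a tent, Theorem 2 gives
$$\langle\tau,K\rangle\le X\cdot(F(\zeta)-\beta)\le\gamma Y,$$
with equality only at $\tau^a$.

Let $\Delta=\langle\tau,K\rangle-\gamma Y(\tau)$, and suppose that some non-tent has $\Delta\ge0$. Maximize $\Delta$ over the compact family of trapezoids whose interval $[p,r]$ lies in that of this one, allowing $p=r$. Tents and degenerate intervals have $\Delta\le0$, so some maximizer is a non-tent with $p<r$. It has $m>0$, because $\gamma>0$. Varying $m$, increasing $p$ and decreasing $r$ give, respectively,
$$\int_{p+m}^{r-m}\frac K{g^2}\,dg=0,\qquad\int_p^{p+m}\frac K{g^2}\,dg\ge\frac\gamma p,\qquad\int_{r-m}^r\frac K{g^2}\,dg\ge\frac\gamma r .$$
So $K$ is positive somewhere in each outer interval. Being concave, it is positive on the middle interval. This contradiction proves property 2.

Finally, $\tau(g)/g\le\min\{1,r/p-1\}$. Thus $\langle\tau,K\rangle/Y(\tau)$ is at most this minimum times the mean of $K^+$ on $[p,r]$ with respect to $dg/g$. The function $K^+$ is bounded. It is also bounded by a constant below $\gamma$ outside some compact interval $I\subset(0,\infty)$, since $K(0)=-\beta<\gamma$ and $K(g)\to-\infty$. For large $i$, therefore, $Y(\tau_i)$ is bounded away from $0$ and $\infty$, and the interval of $\tau_i$ meets $I$. The parameters stay in a compact set, and every limit point attains equality in property 2. ■

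### 4.4 The Universal Lower Bound

**Theorem 4.** For every placement $S$ and every $a>0$,
$$\Psi_S(a)\ge\psi(a)\ln k-44 .$$

*Proof:* Put $w=a/(kh)$, and note that $\int_{1/k}^1w\,dh/h\le a$. The case $a\ge a_1$ is trivial. For $a\le a_0$, integrate the union bound $V_S(w,h)\ge1-w-h-a$.

Let $a_0<a<a_1$, and take $K$ from Theorem 3. Note that $K<2$. Adding RAPs decreases $V_S$, and $V_S$ is continuous in their positions. We may therefore assume that $S$ is as in Section 4.1.

Suppose that a strip contains $n(y)$ RAPs and has gaps of lengths $W_i$. The horizontal positions of its empty boxes of width $w$ have total length
$$\sum_i(W_i-w)^+=\alpha-\beta w\,(n(y)+1)-w\sum_iK(W_i/w).$$
All but at most two gaps are links. Integrate over $y\in[-h,1]$, using $\int n(y)\,dy=kh$. Strips that protrude above or below $Q$ contribute at most $2h$ to the left side. Hence
$$V_S(w,h)\ge\alpha-\beta a-w\sum_e\tau_e(h)K(W_e/w)-10w-2h .$$
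With $\kappa_e=kW_e/a$, integration over $h$ gives
$$\Psi_S(a)\ge(\alpha-\beta a)\ln k-\frac ak\sum_e\int_{1/k}^1\tau_e(h)K(\kappa_eh)\frac{dh}{h^2}-10a-2 .$$

Only links with $H_e>1/k$ contribute. Replace each $\tau_e$ by
$$\tilde\tau_e(h)=\min\{\tau_e(h),\,h-1/k,\,1-h\}^+,$$
a trapezoid on $[b_e,H_e]\cap[1/k,1]$. Since $\tau_e(h)\le h$, on $[1/k,1]$ we have
$$0\le\tau_e-\tilde\tau_e\le\tfrac1k\,\mathbf 1[b_e<\tfrac1k<H_e]+(2h-1)^+\,\mathbf 1[b_e<1<H_e].$$
Each of the two terms has integral at most $1$ against $dh/h^2$. By Theorem 1, each occurs for at most $3k$ links. Since $K<2$, the replacement lowers the sum by at most $12k$. Let $\hat\tau_e$ be the dilate of $\tilde\tau_e$ by $\kappa_e$. As $22a+2<44$,
$$\Psi_S(a)\ge(\alpha-\beta a)\ln k-\frac ak\sum_e\langle\hat\tau_e,K\rangle-44.\tag{5}$$
Theorem 1 also gives
$$\sum_eY(\hat\tau_e)=\int_{1/k}^1\#\{e:b_e<h<H_e\}\,\frac{dh}h\le3k\ln k.\tag{6}$$
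Properties 2 and 1 of Theorem 3 finish the proof. ■

The two extremal problems of Section 2 appear as the endpoints of Theorem 4. Since $\psi(a)>0$ for $a<a_1$, some empty box has area at least $(a_1-o(1))/k$. If no box of area $a/k$ contains two RAPs and $|S|=k$, then $V_S\le(1+w)(1+h)-a$. Since $\psi(a)>1-a$ for $a>a_0$, this recovers the known packing constant $1/\sqrt5$.

## 5 RAP Placement Solutions

### 5.1 The Golden Placement

**Algorithm 1** Golden Placement

Input: The number of RAPs $k$. Output: The placement $S_k$.

1. For $i=0,\dots,k-1$, let $x_i$ be the fractional part of $i/\varphi^2$.
2. Return the points $\big(x_i,\ (i+x_i/\sqrt5)/k\big)$.

Let $\Lambda=\{(i+j\varphi,\ i-j/\varphi):i,j\in\mathbb Z\}$, a lattice of determinant $\sqrt5$. Let $\Lambda_k$ be obtained by dividing its second coordinate by $\sqrt5k$. Then $S_k=\Lambda_k\cap[0,1)^2$.

**Theorem 5.** Uniformly in $a>0$, we have $\Psi_{S_k}(a)\le\psi(a)\ln k+O(1)$. Moreover, $S_k$ leaves no empty box in $Q$ of area greater than $a_1/k$.

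*Proof:* A point of $\Lambda$ in $(0,1)\times[-\varphi,\varphi^2]$ has $|j|\sqrt5=|x-y|<\varphi^2$, so $|j|\le1$. The only such points are $(\varphi^{-1},-\varphi)$ and $(\varphi^{-2},\varphi^2)$. Hence $\{(0,0),(1,1)\}$ is a link of $\Lambda$ with $d^-=d^+=\varphi$, where no bounding lines are used. Its trapezoid is the tent $\tau_*$ on $[1,\varphi^3]$.

The map $A(x,y)=(\varphi x,-y/\varphi)$ preserves $\Lambda$. The image of our link under $A^i$ has width $\varphi^i$ and trapezoid $\varphi^{-i}\tau_*(\varphi^ih)$. Consider the positions $(x,y)$ for which it is the gap containing $x$ in the strip $(y,y+h)$. They have area $\tau_*(\varphi^ih)$. For $1\le h\le\varphi$, and hence for all $h$,
$$\sum_{i\in\mathbb Z}\tau_*(\varphi^ih)=(h-1)+(\varphi h-1)+(\varphi^3-\varphi^2h)=\sqrt5 .$$
This is the determinant of $\Lambda$. So these links and their translates account for almost all positions.

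It follows that the empty $w\times h$ boxes with $wh=\sqrt5a$ have density
$$\frac1{\sqrt5}\sum_{i\in\mathbb Z}\Big(1-\frac{\sqrt5a}{\varphi^ih}\Big)^+\tau_*(\varphi^ih).$$
This vanishes for $a\ge a_1$, which proves the second claim. It is periodic in $\ln h$ with period $\ln\varphi$, and its mean is
$$\frac1{\sqrt5\ln\varphi}\int_0^\infty\Big(1-\frac{\sqrt5a}g\Big)^+\tau_*(g)\frac{dg}g=\psi(a).$$

Now pass to $\Lambda_k$. For $1/k\le h\le1$, a power of $A$ supplies a fundamental parallelogram of width $O(1/(kh))$ and height $O(h)$. So $V_{S_k}(a/(kh),h)$ exceeds the corresponding density by at most $O(1/(kh)+h)$. This error has bounded integral against $dh/h$. ■

### 5.2 Uniform Traffic

**Theorem 6.** With $C_\varphi=2\varphi^2/(5\ln\varphi)$,
$$\min_{|S|\le k}U(S)=\frac{C_\varphi\ln k+O(1)}k,$$
and $U(S_k)$ satisfies the same estimate. The estimate also holds for the minimum on an $n\times n$ street grid with $n\ge k$, when RAPs stand at intersections and trip endpoints are independent uniform intersections.

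*Proof:* Heights below $1/k$ contribute at most $4/k$ to $U$. Substituting $w=a/(kh)$ gives
$$U(S)=\frac4k\int_0^\infty\Psi_S(a)\,da+O(1/k).$$
Apply Theorems 4 and 5 on $(0,a_1)$, and recall that $\Psi_{S_k}$ vanishes beyond $a_1$. The golden tent has half-width $\varphi/\sqrt5$, so
$$4\int_0^\infty\psi(a)\,da=2\int g^2\,\nu(dg)=\frac2{\ln\varphi}\cdot\frac{\varphi^2}5=C_\varphi .$$

For the street grid, identify the intersections with the centers of $n^2$ equal cells. Rounding to centers is monotone in each coordinate. Hence the rounded $S_k$ misses at most a fraction $U(S_k)$.

Conversely, let $S$ be a grid placement. Take a missed continuous trip whose end cells are at least three apart in both coordinates. Moving each of the four cell coordinates one step inward gives a missed grid trip, and this map on pairs of cells is injective. The other continuous trips have probability at most $10/n$. So $S$ misses at least a fraction $U(S)-10/n$ of the grid trips. ■

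### 5.3 General Traffic with Detours

**Theorem 7.** Let trips have a continuous probability density $\rho$ on $Q\times Q$. Fix finitely many shops in $Q$ and a threshold $D>0$. Let $\Omega$ be the set of points of $Q$ within distance $D/2$ of a shop. As $k\to\infty$, the least fraction of lost trips is
$$\left[C_\varphi\Big(\int_\Omega\sqrt{\rho(z,z)}\,dz\Big)^2+o(1)\right]\frac{\ln k}k .$$

*Proof:* By Eq. 1, a driver whose box avoids $\Omega$ cannot be attracted, while a RAP in the intersection of the box with $\Omega$ does attract the driver. Divide $Q$ into $\ell^2$ equal cells. For a cell $P$, let $\rho_P^-$ and $\rho_P^+$ be the minimum and maximum of $\rho$ on $P\times P$. We first let $k\to\infty$ with $\ell$ fixed.

*Lower bound.* Let $k_P$ be $\lceil k/\ln k\rceil$ plus the number of RAPs in the interior of $P$. Then $\sum k_P\le(1+o(1))k$ and $\ln k_P\sim\ln k$. A missed trip within a cell $P\subseteq\Omega$ is lost. By Theorem 6 and the Cauchy–Schwarz inequality, the lost fraction is at least
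$$(C_\varphi-o(1))\ln k\sum_{P\subseteq\Omega}\frac{\rho_P^-}{\ell^4k_P}\ \ge\ (C_\varphi-o(1))\frac{\ln k}k\Big(\sum_{P\subseteq\Omega}\ell^{-2}\sqrt{\rho_P^-}\Big)^2 .$$

*Upper bound.* Let $\delta=\sqrt{\ln k}/k$. Place $O(1/\delta)=o(k)$ RAPs on the polygonal boundary $\partial\Omega$, so that each of its points is within $\delta$ of one of them. Share the other RAPs among the cells meeting $\Omega$ in proportion to $(\rho_P^++1/\ell)^{1/2}$. Use Algorithm 1 in each of these cells. The box of a lost trip is of one of three kinds.

- It meets $\partial\Omega$ and contains no boundary RAP. Let $\mathcal A$ be the set of boxes in $Q$ that meet $\partial\Omega$. Enlarging a box by $\delta$ on every side translates its four coordinates. This maps all of $\mathcal A$, except for measure $O(\delta)$, to members of $\mathcal A$ that contain a boundary RAP. So the first kind has probability $O(\delta)$.
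- It lies in $\Omega$ and crosses a line between cells. By Theorem 5, its area is $O_\ell(1/k)$. Boxes of area at most $\epsilon$ that cross a given vertical line have measure at most $\iint_{wh\le\epsilon}w\,dw\,dh\le\epsilon$. Horizontal lines are symmetric. So this kind has probability $O_\ell(1/k)$.
- It lies in $\Omega$ and within one cell. By Theorem 6, this kind has probability at most
$$(C_\varphi+o(1))\frac{\ln k}k\Big(\sum_{P\cap\Omega\ne\emptyset}\ell^{-2}\sqrt{\rho_P^++1/\ell}\Big)^2 .$$

As $\ell\to\infty$, the sums in both bounds tend to $\int_\Omega\sqrt{\rho(z,z)}\,dz$. ■

Theorem 7 gives a simple design rule. The RAP density should follow the square root of the density of short trips, and the local pattern should be golden.

## 6 Rigidity of Optimal Placements

**Definition 2.** A *golden lattice* is an image of $\Lambda$ under a map $(x,y)\mapsto(\lambda_1x+x_0,\lambda_2y+y_0)$ with $|\lambda_1\lambda_2|=1/\sqrt5$. The *view* of $S$ from $(x,y,h)$ is
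$$\{(kh(x'-x),\ (y'-y)/h):(x',y')\in S\}.$$
A *random view* has $(x,y)$ uniform in $Q$ and $\ln h$ independently uniform in $[-\ln k,0]$. Two sets are *$(M,\epsilon)$-close* if some matching between them covers all their points in $[-M,M]^2$ and only pairs points within distance $\epsilon$.

**Theorem 8.** Consider placements $S$ of exactly $k$ RAPs, with $k\to\infty$. Suppose that either

- $\Psi_S(a)=(\psi(a)+o(1))\ln k$ for one fixed $a\in(a_0,a_1)$, or
- $U(S)=(C_\varphi+o(1))(\ln k)/k$.

Then, for all fixed $M,\epsilon>0$, a random view of $S$ is $(M,\epsilon)$-close to some golden lattice with probability tending to $1$.

*Proof:* The second hypothesis implies the first with $a=1$. Indeed, $\Psi_S$ is non-increasing and $\psi$ is continuous. An excess of order $\ln k$ at $a=1$ would persist on an interval to its left. By Theorem 4 and the proof of Theorem 6, it would give an excess of order $(\ln k)/k$ in $U$.

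So assume the first hypothesis. Moving each RAP by at most $k^{-3}$, we may take $S$ as in Section 4.1.

*Good links.* Eq. 5 gives $\sum_e\langle\hat\tau_e,K\rangle\ge(3\gamma-o(1))k\ln k$. By Eq. 6 and Theorem 3, the total of the $Y(\hat\tau_e)$ is $(3-o(1))k\ln k$. Moreover, links with $\hat\tau_e$ outside any fixed neighborhood of $\tau^a$ contribute $o(k\ln k)$ to it. The same holds for neighborhoods that shrink sufficiently slowly with $k$.

Call $e$ *good* if $\hat\tau_e$ lies in this shrinking neighborhood and $[b_e,H_e]\subseteq[1/k,1]$. The last condition removes at most $6k$ links, each with bounded $Y$. So the links that are not good contribute $o(k\ln k)$, and there are $(1+o(1))k\ln k/\ln\varphi$ good links. Uniformly over them,
$$kW_eb_e=a_0+o(1),\qquad d_e^\pm=(\varphi+o(1))\,b_e.\tag{7}$$

Say that $(x,y,h)$ *selects* the gap containing $x$ in the strip $(y,y+h)$. For a good link,
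$$\frac1{\ln k}\int W_e\tau_e(h)\frac{dh}h=\frac{\ln\varphi+o(1)}{k\ln k}.$$
This is its selection probability, except for strips with $y<0$, whose total contribution over all links is at most $1/\ln k$. Hence a good link is selected with probability $1-o(1)$, and each has probability $O(1/(k\ln k))$.

*Good descendants.* For a good link $e$, join its two endpoints to the RAP on the top side of $R_e$. These two links are its *upper children*. Define its *lower children* likewise. A child $f$ has $b_e<b_f\le(\varphi^2+o(1))b_e$ and $H_f\ge H_e$. Thus $Y(\hat\tau_f)\ge\ln\varphi-o(1)$. Consequently, only $o(k\ln k)$ children of good links fail to be good.

A link $f$ is an upper child of at most two good links. Indeed, such a parent contains the lower endpoint $Z$ of $f$ and extends in the same horizontal direction. By Eq. 7, its other endpoint lies $(\varphi^{-2}+o(1))b_f$ above $Z$ or $(\varphi^{-1}+o(1))b_f$ below $Z$. If two parents were of the same kind, an endpoint of the narrower would lie in the empty rectangle of the wider. Lower children are symmetric.

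Therefore, for fixed $n$, only $o(k\ln k)$ good links have a descendant within $n$ generations that is not good. With probability $1-o(1)$, the selected link and all these descendants are good.

*Reconstruction.* Take such a link $e$. Use axis-parallel affine coordinates in which its lower endpoint is $(0,0)$ and its upper endpoint is $(1,1)$. By Eq. 7, the top and bottom RAPs of $R_e$ have heights $\varphi^2+o(1)$ and $-\varphi+o(1)$. Each child spans area $1+o(1)$. So these RAPs are within $o(1)$ of $(\varphi^{-2},\varphi^2)$ and $(\varphi^{-1},-\varphi)$, as in $\Lambda$.

In $\Lambda$, the children are translates of the images of the first link under $A^{-1}$ and $A^{-2}$. By induction, all descendants of $e$ within $n$ generations are within $o(1)$ of their counterparts in $\Lambda$.

No other RAP lies in $(0,1)\times[0,\varphi^n]$. Such a RAP would lie in the horizontal range of every link in a chain $e=e_0,e_1,\dots,e_n$ of upper children. The vertical ranges of consecutive rectangles $R_{e_i}$ overlap. The first contains $0$, and the last reaches above $\varphi^n$. So the RAP would lie in one of these empty rectangles. The same argument applies below $0$, and to $\Lambda$ itself. Thus $S$ and $\Lambda$ match up to $o(1)$ on $(0,1)\times[-\varphi^n,\varphi^n]$.

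*Conclusion.* Fix a large constant $L$, and use the link selected by $(x,y,h/L)$. The laws of $h/L$ and $h$ differ by $o(1)$ in total variation, so the above applies. In the view from $(x,y,h)$, this link has height between $1/(5L)$ and $1/L$, area $a_0+o(1)$, and width at least $L/3$. Given the link, $x$ is uniform in its horizontal range. So this range contains $[-M-1,M+1]$, except with probability at most $6(M+1)/L$.

Choose $n$ with $\varphi^n/(5L)>M+2$. The reconstruction, after an $o(1)$ correction of scale, gives the required golden lattice. Let $k\to\infty$ and then $L\to\infty$. ■

## 7 Numerical Comparison

The table gives limiting values of $\Psi(a)/\ln k$, evaluated from the formulas. The last column is the corresponding coefficient of $(\ln k)/k$ for uniform traffic.

| | $a=0.5$ | $0.75$ | $1$ | $1.25$ | $1.5$ | Traffic |
|---|---|---|---|---|---|---|
| Union bound, $(1-a)^+$ | 0.500 | 0.250 | 0 | 0 | 0 | 2 |
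| Optimum, $\psi(a)$ | 0.500 | 0.278 | 0.123 | 0.038 | 0.007 | 2.176 |
| Random RAPs (mean), $e^{-a}$ | 0.607 | 0.472 | 0.368 | 0.287 | 0.223 | 4 |

The difference between the first two rows is the price of serving all shapes with the same points.

## 8 Conclusions

As $k$ grows, the golden lattice minimizes the shape-averaged probability of an empty axis-parallel box for every area, among all point sets. This determines the least lost traffic on the Manhattan grid up to $o((\ln k)/k)$, for continuous traffic densities and threshold detours. For uniform traffic, it also determines the local structure of every asymptotically optimal placement. Exact optimizers for a fixed $k$, decreasing utility functions and worst-case discrete traffic are not addressed.
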